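# Exact Minimax Bias of Shape Estimators for Centered Complex Elliptical Data With Applications to Sensor Array Processing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Adaptive beamformers and subspace methods depend on their training data through an estimated shape matrix. A high breakdown point guarantees that outliers cause only a bounded error in this estimate, but it does not say how small that error can be made. This paper determines the smallest possible worst-case error. The data follow a complex elliptically symmetric distribution with known center and nonincreasing density generator, and a specified fraction $\epsilon<1/2$ of them comes from an arbitrary distribution. In every dimension $p\ge2$, the minimax asymptotic bias, measured by the condition number, is shown to be exactly $1/(1-2\epsilon)$. It is attained by an affine equivariant estimator that depends on $\epsilon$ but not on the generator. The same estimator gives a minimax beamformer, which retains the fraction $(1-2\epsilon)/(1-\epsilon)^2$ of the optimal signal-to-interference-plus-noise ratio (SINR). Above an explicit signal-to-noise threshold, it also gives a minimax estimate of an unstructured signal subspace. No asymptotic efficiency need be lost on clean data. The proofs rest on a sharp lower bound for the integral of a maximum of complex Gaussian densities. Efficient computation of the estimator is not addressed.

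**INDEX TERMS** Adaptive beamforming, complex elliptically symmetric distribution, contamination model, minimax bias, shape matrix estimation, signal subspace.

## I. INTRODUCTION

The minimum variance distortionless response (MVDR) beamformer and the multiple signal classification (MUSIC) algorithm need the covariance matrix of an array only up to a scalar. This shape matrix must be learned from snapshots that are often heavy-tailed and that may include jammers, targets, or faults. Fishbone and Mili [1] extended $S$-estimators to complex data for this purpose. They showed that these estimators have the maximal breakdown point, and they derived their influence functions, following the analysis of $M$-estimators in [2].

These two measures describe the extremes of the problem. The influence function concerns an infinitesimal fraction of outliers, and the breakdown point concerns the fraction at which the error becomes infinite. Neither gives the number of decibels lost when, for example, a fifth of the snapshots are bad. Indeed, Rocke [3] found that high-dimensional $S$-estimators can have a breakdown point near one half and still accept distant outliers. The loss caused by a *small* training set is well understood, from the law of Reed, Mallett, and Brennan [4] to recent lower bounds [5]. This paper determines the unavoidable loss caused by a *contaminated* one.

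The relevant measure is the maximum asymptotic bias. Huber [6] proved that the median minimizes it for univariate location, and Martin and Zamar [7] studied univariate scale. For real scatter matrices, Maronna, Stahel, and Yohai [8] designed projection estimators with small bias, and Adrover [9] showed that Tyler's estimator is minimax among $M$-estimators when the location is known. Chen, Gao, and Ren [10] obtained the optimal rate, up to constants, by maximizing a matrix depth. Adrover and Ruiz [11] then computed the bias curve of that estimator, which breaks down at $1/3$.

A general lower bound follows by finding two parameters that contamination makes indistinguishable [12], [13]. Choosing any parameter that is compatible with the data comes within a factor of two of this bound, which for a condition number means its square. The gap cannot be closed by considering pairs alone, because the radius of a set of matrices can exceed half of its diameter. To our knowledge, the minimax condition-number bias over all estimators has not been determined before.

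We close the gap for complex elliptical data with known center and nonincreasing generator. For every $p\ge 2$ and every specified $0<\epsilon<1/2$, the minimax bias is $1/(1-2\epsilon)$. The main step is an inequality that involves all compatible matrices at once. It also yields the exact minimax SINR and, above a threshold, the exact minimax error of the signal subspace.

Section II describes the model. Section III defines the estimator and states the main results, and Section IV proves the underlying inequality. Section V treats beamforming and subspace estimation. Section VI gives a sample version that agrees with an efficient estimator when there are no outliers.

In what follows, $A^{\mathsf H}$ and $|A|$ are the Hermitian transpose and the determinant, and $A\preceq B$ means that $B-A$ is positive semidefinite. A quadratic form is abbreviated as $A[v]=v^{\mathsf H}Av$. For positive definite matrices, the relative condition number is
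$$\kappa(A,B)=\frac{\lambda_{\max}(A^{-1}B)}{\lambda_{\min}(A^{-1}B)}.$$
It is symmetric, and it is unchanged when either argument is rescaled or both undergo the same congruence. It also satisfies $\kappa(A,C)\le\kappa(A,B)\kappa(B,C)$. Integrals are with respect to Lebesgue measure, and $p\ge2$ throughout.

## II. CONTAMINATED ELLIPTICAL DISTRIBUTIONS

A *shape matrix* is a positive definite Hermitian $p\times p$ matrix $\Omega$ with $|\Omega|=1$. The centered complex elliptically symmetric (CES) distribution $P_{\Omega,\varphi}$ has a density on $\mathbb C^p$ proportional to $\varphi(\Omega^{-1}[x])$. The scale is absorbed into the generator $\varphi$. The Gaussian, $t$-, and $K$-distributions all have nonincreasing generators.

The law of $x/\|x\|$ does not depend on $\varphi$ [14]. The probability of a cone $C$ may therefore be written as $P_\Omega(C)$ and computed as if $x$ were Gaussian with covariance $\Omega$. For example, let $a$ and $b$ be orthonormal eigenvectors of $\Omega$ with $\Omega[a]=k\,\Omega[b]$. Comparing two independent exponential variables gives
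$$P_\Omega\big(|b^{\mathsf H}x|^2<t\,|a^{\mathsf H}x|^2\big)=\frac{kt}{1+kt},\qquad t>0. \tag{1}$$

The contamination neighborhood of [6] is
$$\mathcal N_\epsilon(\Omega,\varphi)=\{(1-\epsilon)P_{\Omega,\varphi}+\epsilon H:\ H\text{ is any distribution on }\mathbb C^p\}.$$

*Definition 1 (Maximum bias):* Let $T$ assign shape matrices to distributions. Its maximum asymptotic bias is
$$B(T;\epsilon,\varphi)=\sup_{\Omega}\ \sup_{Q\in\mathcal N_\epsilon(\Omega,\varphi)}\kappa\big(T(Q),\Omega\big).$$

For $0\le\epsilon<1/2$, we write
$$\kappa_\epsilon=\frac1{1-2\epsilon}.$$

## III. THE MINIMAX SHAPE ESTIMATOR

### A. DEFINITION

Let $\mathcal C$ be the class of intersections of at most $p^2$ cones of the form $\{x:A[x]>0\}$, with $A$ Hermitian. Quadratic cones also underlie the shape depth of [15]. For a distribution $Q$ and a tolerance $\delta\ge0$, the *compatible* shapes are
$$\mathcal T(Q,\epsilon,\delta)=\{\Omega:\ (1-\epsilon)P_\Omega(C)\le Q(C)+\delta\ \text{ for all }C\in\mathcal C\}.$$
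When $\epsilon+p^2\delta<1/2$, the *admissible* matrices are
$$\mathcal V(Q,\epsilon,\delta)=\{V\succ0:\ \kappa(V,\Omega)\le\kappa_{\epsilon+p^2\delta}\ \text{ for all }\Omega\in\mathcal T(Q,\epsilon,\delta)\}.$$
The condition $\kappa(V,\Omega)\le k$ says that $c\Omega\preceq V\preceq kc\Omega$ for some $c>0$. Hence $\mathcal V$ is a convex cone. The difficulty is to show that it is not empty, which is done in Corollary 1.

*Definition 2 (Minimax shape estimator):* Suppose that $\mathcal T(Q,\epsilon,\delta)$ is not empty and that $\epsilon+p^2\delta<1/2$. Maximize $|V|$ over those $V\in\mathcal V(Q,\epsilon,\delta)$ that satisfy $\operatorname{Tr}(\Omega^{-1}V)\le p$ for all compatible $\Omega$. The maximizer, rescaled to unit determinant, is denoted by $T_{\epsilon,\delta}(Q)$. We write $T_\epsilon=T_{\epsilon,0}$.

With the zero matrix adjoined, the feasible set is compact and convex. The maximizer is unique because $\log|V|$ is strictly concave. The class $\mathcal C$ is invariant under invertible linear maps, so the estimator is affine equivariant about the known center. The maximization serves only to select an admissible matrix equivariantly.

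### B. MAIN RESULTS

*Theorem 1 (Minimax bias):* Let $p\ge2$ and $0<\epsilon<1/2$.

(a) For every generator $\varphi$, $B(T_\epsilon;\epsilon,\varphi)\le1/(1-2\epsilon)$.

(b) If $\varphi$ is nonincreasing, then every $T$ has $B(T;\epsilon,\varphi)\ge1/(1-2\epsilon)$. This holds even if $T$ depends on $\varphi$ and is not equivariant.

Part (a) is derived from the following inequality. For positive definite $\Sigma_1,\dots,\Sigma_N$, let
$$f_j(x)=\pi^{-p}|\Sigma_j|^{-1}\exp(-\Sigma_j^{-1}[x]),$$
and define
$$F=\int_{\mathbb C^p}\max_j f_j(x)\,\mathrm dx,\qquad R=\min_{V\succ0}\ \max_j\ \log\kappa(V,\Sigma_j). \tag{2}$$
The quantity $F$ is the Shtarkov integral of the family [16], and $R$ is its radius. The minimum is attained because the sublevel sets of $\kappa(\cdot,\Sigma_1)$ are compact among shape matrices.

*Theorem 2 (Envelope inequality):* Every finite family of centered complex Gaussian densities satisfies
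$$F\ \ge\ g(R),\qquad g(R)=\frac{2}{1+e^{-R}}. \tag{3}$$

*Proof:* See Section IV. ■

The pair constructed in Lemma 1 below gives equality in (3) for every $R>0$ and every $p\ge2$. A Euclidean precedent is Linhart's theorem that a segment has the least mean width among convex sets of a given circumradius [17].

*Corollary 1 (Existence):* If $\mathcal T(Q,\epsilon,\delta)$ is not empty and $\epsilon+p^2\delta<1/2$, then $\mathcal V(Q,\epsilon,\delta)$ is not empty.

*Proof:* Take $N\le p^2$ distinct compatible shapes $\Omega_j$, and let
$$C_j=\{x:\ \Omega_j^{-1}[x]<\Omega_l^{-1}[x]\ \text{ for all }l\ne j\}.$$
The case $N=1$ is trivial, so assume $N\ge2$. These cones are disjoint and belong to $\mathcal C$. Since the determinants are equal, $C_j$ is the set on which the $j$th Gaussian density is strictly the largest. Ties have measure zero. Therefore
$$F=\sum_jP_{\Omega_j}(C_j)\le\frac{1+p^2\delta}{1-\epsilon}\le\frac1{1-\epsilon-p^2\delta}.$$
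By (3), $e^R\le\kappa_{\epsilon+p^2\delta}$.

Thus any $p^2$ of the sets
$$\{V\succ0:\ \operatorname{Tr}V=1,\ \kappa(V,\Omega)\le\kappa_{\epsilon+p^2\delta}\},\qquad\Omega\in\mathcal T(Q,\epsilon,\delta),$$
have a common point. They are compact and convex, and they lie in a real affine space of dimension $p^2-1$. By Helly's theorem, all of them have a common point. ■

The lower bound follows the two-point method of [12], [13].

*Lemma 1 (Indistinguishable shapes):* Let $\varphi$ be nonincreasing. If $\Omega_-^{-1}\Omega_+$ has eigenvalues $\kappa_\epsilon,\kappa_\epsilon^{-1},1,\dots,1$, then $\mathcal N_\epsilon(\Omega_+,\varphi)$ and $\mathcal N_\epsilon(\Omega_-,\varphi)$ intersect.

*Proof:* After a linear change of coordinates,
$$\Omega_\pm=\operatorname{diag}\big(\kappa_\epsilon^{\pm1/2},\kappa_\epsilon^{\mp1/2},1,\dots,1\big). \tag{4}$$
Let $h_\pm$ be the two CES densities. Then $h_+\ge h_-$ where $|x_1|>|x_2|$, and $h_-\ge h_+$ elsewhere. By symmetry and (1),
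$$\int\max(h_+,h_-)=\frac{2\kappa_\epsilon}{1+\kappa_\epsilon}=\frac1{1-\epsilon}.$$
So $(1-\epsilon)\max(h_+,h_-)$ is a probability density. It dominates both $(1-\epsilon)h_+$ and $(1-\epsilon)h_-$, and hence lies in both neighborhoods. ■

*Proof of Theorem 1:* If $Q\in\mathcal N_\epsilon(\Omega,\varphi)$, then $\Omega\in\mathcal T(Q,\epsilon,0)$. By Corollary 1, $T_\epsilon(Q)$ exists, and its admissibility gives (a).

For (b), take $Q$ in the neighborhoods of both shapes in (4). Then
$$\kappa(T(Q),\Omega_+)\,\kappa(T(Q),\Omega_-)\ge\kappa(\Omega_+,\Omega_-)=\kappa_\epsilon^2,$$
so one of the two factors is at least $\kappa_\epsilon$. ■

## IV. THE ENVELOPE INEQUALITY

We first prove a moment inequality that holds for every family. We then suppose that (3) fails and take a family for which it fails by the largest amount. The stationarity conditions of this family determine the moments, and their values contradict the moment inequality.

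For distinct $\Sigma_1,\dots,\Sigma_N$, put $q=\max_jf_j$ and
$$C_j=\{f_j=q\},\qquad w_j=\int_{C_j}f_j,\qquad G_j=\int_{C_j}xx^{\mathsf H}f_j.$$
Each $\log f_j-\log f_l$ with $j\ne l$ is a nonzero real polynomial. The cells $C_j$ therefore overlap only in null sets, and $\sum_jw_j=F$.

### A. A MOMENT INEQUALITY

*Lemma 2:* For all orthonormal $a,b\in\mathbb C^p$ and every index $i$,
$$\sum_j\Sigma_j^{-1}[b]\;G_j[a]\ \ge\ \Sigma_i^{-1}[b]\;\Sigma_i[a]. \tag{5}$$

*Proof:* Fix $z\perp b$, and consider the complex line $x=z+yb$, $y\in\mathbb C$. On this line,
$$f_j=c_j\exp(-\omega_j|y-\zeta_j|^2),\qquad\omega_j=\Sigma_j^{-1}[b],$$
for some $c_j>0$ and $\zeta_j\in\mathbb C$. For $0<t<c_j$, the set $\{f_j\ge t\}$ is a disc centered at $\zeta_j$. Let $y_j(t,\phi)$ be the point of its boundary at which the outward normal has angle $\phi$.

In the coordinates $(t,\phi)$, the measure $\omega_jf_j\,\mathrm dy$ equals $\frac12\,\mathrm dt\,\mathrm d\phi$. Consequently,
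$$\sum_j\omega_j\int_{\{y:\,z+yb\in C_j\}}f_j\,\mathrm dy=\frac12\int_0^\infty\!\!\int_0^{2\pi}\nu(t,\phi)\,\mathrm d\phi\,\mathrm dt, \tag{6}$$
where $\nu(t,\phi)$ counts the indices $j$ for which $c_j>t$ and $q=t$ at $y_j(t,\phi)$.

Let $t<\max_jc_j$ differ from every $c_j$. The set $\{q\ge t\}$ is then a nonempty finite union of closed discs. A farthest point of this union in direction $\phi$ equals $y_j(t,\phi)$ for some $j$. That point is not interior to the union, so $q=t$ there. Hence $\nu(t,\phi)\ge1$, and (6) is at least
$$\pi\max_jc_j\ \ge\ \pi c_i=\omega_i\int f_i\,\mathrm dy.$$

Since $a\perp b$, the weight $|a^{\mathsf H}x|^2=|a^{\mathsf H}z|^2$ is constant on the line. Multiplying by this weight and integrating over $z\perp b$ gives (5). ■

The counting step is the classical argument that a closed plane curve has total absolute curvature at least $2\pi$. It is here that the data must be complex, since a complex line is a real plane.

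### B. OPTIMALITY OF THE CENTER

The next lemma is a contact condition of the kind introduced by John [18].

*Lemma 3:* Suppose that $R>0$ and that the minimum in (2) is attained at $V=I$. Then there is a random triple $(\iota,a,b)$, taking finitely many values, with the following properties.

(a) $\log\kappa(I,\Sigma_\iota)=R$, and $a$ and $b$ are unit eigenvectors of $\Sigma_\iota$ for its largest and smallest eigenvalues, respectively.

(b) $\mathrm E\,aa^{\mathsf H}=\mathrm E\,bb^{\mathsf H}$.

(c) The radius of any family $\Sigma_1',\dots,\Sigma_N'$ is at least
$$\widetilde R=-\mathrm E\log\big(\Sigma_\iota'[b]\;(\Sigma_\iota')^{-1}[a]\big), \tag{7}$$
with equality for the original family.

*Proof:* The matrices $aa^{\mathsf H}-bb^{\mathsf H}$ that arise from triples satisfying (a) form a compact set. Suppose that its convex hull does not contain zero. Then some Hermitian $Z$ has $Z[a]-Z[b]\ge1$ for all these triples. First-order perturbation of the extreme eigenvalues gives, as $\tau\downarrow0$,
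$$\log\kappa(e^{\tau Z},\Sigma_j)\le R-\tau+o(\tau)$$
for each $j$ with $\log\kappa(I,\Sigma_j)=R$. The other terms remain below $R$ by continuity. This contradicts the optimality of $I$. Zero is therefore a finite convex combination of these matrices, which gives (a) and (b).

For (c), let $V\succ0$. Rayleigh quotients give
$$\kappa(V,\Sigma'_\iota)\ge\frac{V[b]}{\Sigma'_\iota[b]}\cdot\frac{V^{-1}[a]}{(\Sigma'_\iota)^{-1}[a]}.$$
By Jensen's inequality and (b),
$$\mathrm E\big(\log V[b]+\log V^{-1}[a]\big)\ge\mathrm E\big((\log V)[b]-(\log V)[a]\big)=0.$$
Thus $\max_j\log\kappa(V,\Sigma_j')\ge\widetilde R$ for every $V$. Equality for the original family follows from (a). ■

### C. PROOF OF THEOREM 2

#### 1) AN EXTREMAL FAMILY

Suppose that $F-g(R)$ has a negative infimum over families of some fixed size, with repetitions allowed. Both $F$ and $R$ are continuous and invariant under a common congruence. We may therefore take $\Sigma_1=I$ along a minimizing sequence.

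Since $g<2$, the values of $F$ eventually stay below a constant smaller than two. On the other hand, $\int\max(f_1,f_j)\to2$ if an eigenvalue of $\Sigma_j$ tends to zero or infinity, as is seen by projecting onto its eigenvector. The sequence thus remains in a compact set, and the infimum is attained.

Delete the repetitions from a minimizer. The result is still a minimizer among families of its own size. It satisfies
$$F<g(R), \tag{8}$$
and $R>0$ because $F\ge1=g(0)$. After another congruence, its center is $V=I$. Take $(\iota,a,b)$ from Lemma 3, and define
$$t_j=\Pr(\iota=j),\qquad D_j=\mathrm E\big[(aa^{\mathsf H}-bb^{\mathsf H})\,\mathbf 1\{\iota=j\}\big].$$
The matrix $D_j$ commutes with $\Sigma_j$, and its eigenvalues lie in $[-t_j,t_j]$. Also,
$$\sum_jt_j=1,\qquad\sum_jD_j=0. \tag{9}$$

#### 2) THE CELL MOMENTS

The function $g$ is increasing on $\mathbb R$. By Lemma 3(c), our family therefore also minimizes $F-g(\widetilde R)$, with the law of $(\iota,a,b)$ held fixed.

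Replace one matrix $\Sigma_j$ by $\Sigma_j^{1/2}e^{\tau Z}\Sigma_j^{1/2}$, where $Z$ is Hermitian. The largest density is unique almost everywhere, so dominated convergence gives
$$\frac{\mathrm dF}{\mathrm d\tau}\Big|_{\tau=0}=\operatorname{Tr}\Big(Z\big(\Sigma_j^{-1/2}G_j\Sigma_j^{-1/2}-w_jI\big)\Big).$$
Since $a$ and $b$ are eigenvectors of $\Sigma_\iota$, (7) gives
$$\frac{\mathrm d\widetilde R}{\mathrm d\tau}\Big|_{\tau=0}=\operatorname{Tr}(ZD_j).$$
Write $\mu=g'(R)>0$. Stationarity for every $Z$ yields
$$G_j=\Sigma_j\,(w_jI+\mu D_j). \tag{10}$$

#### 3) A BOUND FOR EACH CELL

Fix $j$. Choose an orthonormal basis $e_1,\dots,e_p$ with $\Sigma_je_k=\sigma_ke_k$ and $D_je_k=d_ke_k$, and put
$$\alpha_k=|e_k^{\mathsf H}a|^2,\qquad\beta_l=|e_l^{\mathsf H}b|^2,\qquad u_{kl}=\log(\sigma_k/\sigma_l).$$
The $\alpha_k$ sum to one, as do the $\beta_l$. Because $I$ is the center, $|u_{kl}|\le R$. From (10),
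$$\Sigma_j^{-1}[b]\,G_j[a]-\mu D_j[a]=w_j+\sum_{k,l}\alpha_k\beta_l\,(w_j+\mu d_k)(e^{u_{kl}}-1). \tag{11}$$

Since $G_j\succeq0$, each coefficient $w_j+\mu d_k$ lies between
$$m_-=\max(w_j-\mu t_j,\,0)\quad\text{and}\quad m_+=w_j+\mu t_j.$$
Hence $(w_j+\mu d_k)(e^u-1)$ is at most
$$\psi(u)=\max\{m_-(e^u-1),\ m_+(e^u-1)\}.$$
The function $\psi$ is convex because $m_\pm\ge0$, so on $[-R,R]$ it lies below its chord. As $m_-\ge w_j-\mu t_j$, the value of the chord at zero satisfies
$$\frac{\psi(R)+\psi(-R)}2\le w_j(\cosh R-1)+\mu t_j\sinh R.$$
Let $\ell_j$ be the slope of the chord. It does not depend on $(a,b)$. Moreover,
$$\sum_{k,l}\alpha_k\beta_lu_{kl}=(\log\Sigma_j)[a]-(\log\Sigma_j)[b].$$
Substitution in (11) gives
$$\begin{aligned}\Sigma_j^{-1}[b]\,G_j[a]-\mu D_j[a]\ \le\ &w_j\cosh R+\mu t_j\sinh R\\&+\ell_j\big((\log\Sigma_j)[a]-(\log\Sigma_j)[b]\big).\end{aligned} \tag{12}$$

#### 4) THE CONTRADICTION

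Because $R>0$, the vectors $a$ and $b$ are orthogonal. Lemma 2 with $i=\iota$ shows that
$$\sum_j\Sigma_j^{-1}[b]\,G_j[a]\ge e^R.$$
Now sum (12) over $j$ and take expectations. The terms $D_j[a]$ cancel by (9). The last line of (12) has mean zero by Lemma 3(b). Using (8), we obtain
$$e^R\le F\cosh R+g'(R)\sinh R<g(R)\cosh R+g'(R)\sinh R.$$
The right-hand side is the derivative of $g(R)\sinh R=e^R-1$, so it equals $e^R$. This contradiction proves (3). ■

## V. APPLICATIONS TO ARRAY PROCESSING

A bound on the condition number gives bounds on other losses, which need not be sharp in general. They are sharp for the two losses below, so the same estimator is minimax for both.

### A. MVDR BEAMFORMING

Let $\Omega$ be the shape of the interference plus noise, and let $s\ne0$ be the steering vector. The SINR of a weight vector $w\ne0$, relative to the best possible SINR, is
$$L(w;\Omega,s)=\frac{|w^{\mathsf H}s|^2}{\Omega[w]\;\Omega^{-1}[s]}.$$

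*Theorem 3 (Minimax SINR):* Let $p\ge2$ and $0<\epsilon<1/2$, and let $\varphi$ be nonincreasing. For every $s\ne0$,
$$\sup_{w(\cdot)}\ \inf_\Omega\ \inf_{Q\in\mathcal N_\epsilon(\Omega,\varphi)}L\big(w(Q);\Omega,s\big)=\frac{1-2\epsilon}{(1-\epsilon)^2}.$$
The supremum is over all rules that assign weights to distributions. It is attained, for all $s$ at once, by the MVDR weights $w\propto T_\epsilon(Q)^{-1}s$.

*Proof:* Put $V=T_\epsilon(Q)$, $M=V^{-1/2}\Omega V^{-1/2}$, and $v=V^{-1/2}s$. By Theorem 1, the condition number of $M$ is at most $\kappa_\epsilon$. The Kantorovich inequality [19] gives
$$L(V^{-1}s;\Omega,s)=\frac{\|v\|^4}{M[v]\,M^{-1}[v]}\ge\frac{4\kappa_\epsilon}{(1+\kappa_\epsilon)^2}=\frac{1-2\epsilon}{(1-\epsilon)^2}.$$

For the converse, change coordinates so that $s=(1,1,0,\dots,0)^\top/\sqrt2$. Take $Q$ in the neighborhoods of both shapes in (4), and let $c=(\kappa_\epsilon^{1/2}+\kappa_\epsilon^{-1/2})/2$. Then $\Omega_\pm^{-1}[s]=c$, and every $w$ satisfies
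$$\tfrac12\big(\Omega_+[w]+\Omega_-[w]\big)\ge c\,(|w_1|^2+|w_2|^2)\ge c\,|w^{\mathsf H}s|^2.$$
For one of the two shapes, therefore, $L\le c^{-2}=4\kappa_\epsilon/(1+\kappa_\epsilon)^2$. ■

*Remark 1:* The minimax loss is of second order in $\epsilon$, since the retained fraction equals $1-\epsilon^2/(1-\epsilon)^2$. It reaches 3 dB only at $\epsilon=\sqrt2-1\approx0.41$. It depends neither on the number of sensors nor on the power of the outliers.

### B. SIGNAL SUBSPACE ESTIMATION

Fix the number of sources $m$, with $1\le m<p$, and a signal-to-noise ratio $\gamma>0$. Let $\mathcal S_{m,\gamma}$ consist of the shapes whose $p-m$ smallest eigenvalues are equal and whose other eigenvalues are at least $1+\gamma$ times as large. The signal subspace used by MUSIC is spanned by the $m$ leading eigenvectors. We measure the error of an estimate by its largest principal angle with this subspace.

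*Theorem 4 (Minimax subspace error):* Let $0<\epsilon<1/2$, let $\varphi$ be nonincreasing, and suppose that $\gamma>2\epsilon/(1-2\epsilon)$. The minimax error over $\Omega\in\mathcal S_{m,\gamma}$ and $Q\in\mathcal N_\epsilon(\Omega,\varphi)$ is the angle $\theta^*\in(0,\pi/4)$ given by
$$\sin2\theta^*=\frac{2\epsilon}{\sqrt{1-2\epsilon}}\cdot\frac{\sqrt{1+\gamma}}{\gamma}. \tag{13}$$
It is attained by the leading $m$-dimensional eigenspace of $T_\epsilon(Q)$.

*Proof:* Write $\chi(h)=h+h^{-1}-2$, so that (13) reads $\sin^22\theta^*=\chi(\kappa_\epsilon)/\chi(1+\gamma)$. If $A=\operatorname{diag}(h,1)$ and $A'$ is obtained by rotating $A$ through an angle $2\theta$, then
$$|A^{-1}A'|=1,\qquad\operatorname{Tr}(A^{-1}A')=2+\chi(h)\sin^22\theta. \tag{14}$$

For the upper bound, rescale $\Omega$ to a matrix $\Sigma$ with noise eigenvalue one. Rescale $T_\epsilon(Q)$ to a matrix $V$ with $\Sigma\preceq V\preceq\kappa_\epsilon\Sigma$. Then $V$ has $m$ eigenvalues that are at least $1+\gamma$, and the others are at most $\kappa_\epsilon<1+\gamma$. Its leading eigenspace is thus well defined.

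As in the $\sin2\theta$ theorem of Davis and Kahan [20], let $J$ be the reflection in this eigenspace. Then
$$J\Sigma J\preceq JVJ=V\preceq\kappa_\epsilon\Sigma. \tag{15}$$
Let $\theta$ be the largest principal angle, and suppose that $0<\theta<\pi/2$. The corresponding principal vectors span a plane that is invariant under the projections onto both subspaces. The compression of $\Sigma$ to this plane is $A=\operatorname{diag}(h,1)$, with $h\ge1+\gamma$. The compression of $J\Sigma J$ is its rotation $A'$ through $2\theta$.

By (15), the eigenvalues of $A^{-1}A'$ are at most $\kappa_\epsilon$. Thus (14) gives $\chi(h)\sin^22\theta\le\chi(\kappa_\epsilon)$, and so
$$\sin2\theta\le\sin2\theta^*<1.$$
This inequality is trivial when $\theta$ is $0$ or $\pi/2$. It holds for every matrix on the segment from $\Sigma$ to $V$. Along that segment, $\theta$ varies continuously from zero and cannot cross $\pi/4$. Hence $\theta\le\theta^*$.

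For the lower bound, let $u_\pm=(\cos\theta^*,\pm\sin\theta^*,0,\dots,0)^\top$. Let $\Pi$ be the projection onto $m-1$ of the last $p-2$ coordinates, and take
$$\Omega_\pm\propto I+\gamma\,(u_\pm u_\pm^{\mathsf H}+\Pi).$$
By (14), these shapes satisfy the hypothesis of Lemma 1. Their signal subspaces are at angle $2\theta^*$. The largest principal angle obeys the triangle inequality, so any estimate is at least $\theta^*$ from one of them. ■

*Remark 2:* If $\gamma\le2\epsilon/(1-2\epsilon)$, the class contains two indistinguishable shapes whose subspaces are at a right angle. No estimator can then guarantee an error below $\pi/4$. The lower bounds here allow arbitrary subspaces. For a known array manifold, the upper bound remains valid but need not be optimal.

Table 1 evaluates the three minimax values.

**TABLE 1. Minimax Values, Valid in Every Dimension $p\ge2$**

| $\epsilon$ | Condition number | SINR loss (dB) | $\theta^*$ at $\gamma=10$ |
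|---|---|---|---|
| 0.05 | 1.11 | 0.01 | 1.0° |
| 0.10 | 1.25 | 0.05 | 2.1° |
| 0.20 | 1.67 | 0.28 | 4.9° |
| 0.30 | 2.50 | 0.88 | 9.2° |
| 0.40 | 5.00 | 2.55 | 18.2° |

## VI. ESTIMATION FROM SAMPLES

Any admissible matrix obeys the bias bound. We may therefore keep an efficient estimate whenever it is admissible and replace it otherwise. The general idea of checking an efficient estimate against a robust one appears in [21].

Let $Q_n$ be the empirical distribution of $n$ independent snapshots from $Q$. Let $\widetilde\Omega_n$ be a pilot estimate of shape, such as the maximum likelihood estimate or an $S$-estimate from [1]. Put $\delta_n=n^{-1/4}$. Let $\epsilon_n$ be the first of the numbers $\epsilon,\epsilon+1/n,\epsilon+2/n,\dots$ for which $\mathcal T(Q_n,\epsilon_n,\delta_n)$ is not empty. Define
$$\widehat\Omega_n=\begin{cases}\widetilde\Omega_n,&\text{if }\epsilon_n+p^2\delta_n\ge\frac12\ \text{ or }\ \widetilde\Omega_n\in\mathcal V(Q_n,\epsilon_n,\delta_n),\\ T_{\epsilon_n,\delta_n}(Q_n),&\text{otherwise.}\end{cases}$$
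This estimator is affine equivariant whenever the pilot is.

*Theorem 5 (Bias, breakdown, and efficiency):* Fix $p\ge2$ and $0<\epsilon<1/2$, and let $\varphi$ be any generator. Each of the following holds with probability tending to one as $n\to\infty$.

(a) If $Q\in\mathcal N_\epsilon(\Omega,\varphi)$, then $\kappa(\widehat\Omega_n,\Omega)\le\kappa_\epsilon+o(1)$.

(b) If $Q\in\mathcal N_{\epsilon'}(\Omega,\varphi)$ for a fixed $\epsilon'\in(\epsilon,1/2)$, then $\kappa(\widehat\Omega_n,\Omega)\le\kappa_{\epsilon'}^3+o(1)$.

(c) If $Q=P_{\Omega,\varphi}$ and the pilot is consistent, then $\widehat\Omega_n=\widetilde\Omega_n$.

Statements (a) and (b) hold uniformly in $\Omega$, $\varphi$, and $Q$.

*Proof:* See the Appendix. ■

By (b), the asymptotic breakdown point is $1/2$ even when $\epsilon$ is set too low. By (c), the estimator has the limiting distribution of the pilot on clean data. The proofs of Theorems 3 and 4 use only a bound on the condition number, so $\widehat\Omega_n$ also attains those minimax values in the limit.

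The lower bounds apply at every sample size. The two shapes in Lemma 1 produce the same distribution of the data. For one of them, any estimator incurs at least the minimax loss with probability at least $1/2$.

## VII. CONCLUSION

For centered CES data with a nonincreasing generator and a specified contamination fraction $\epsilon<1/2$, the minimax condition-number bias is $1/(1-2\epsilon)$ in every dimension $p\ge2$. Knowing the generator does not improve this value, and attaining it costs no asymptotic efficiency. Together with the SINR and subspace formulas, it gives an exact benchmark for practical robust estimators.

Several questions remain. The proof uses complex data and a known center, and it does not cover the real case. The estimator is tuned to one value of $\epsilon$, and we have not shown that a single estimator is minimax for all values at once. Finally, we have given neither a fast algorithm nor sharp finite-sample rates.

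## APPENDIX

### PROOF OF THEOREM 5

The cones $\{A[x]>0\}$ are the positivity sets of a real vector space of dimension $p^2$. Hence $\mathcal C$ has finite Vapnik–Chervonenkis dimension. By the inequality of [22], the event
$$\sup_{C\in\mathcal C}|Q_n(C)-Q(C)|\le\delta_n$$
fails with probability at most a polynomial in $n$ times $\exp(-cn\delta_n^2)$, for some $c>0$ and uniformly in $Q$. We work on this event and take $n$ large.

For (a), the true shape belongs to $\mathcal T(Q_n,\epsilon,\delta_n)$, so $\epsilon_n=\epsilon$. The estimate is admissible, which gives $\kappa(\widehat\Omega_n,\Omega)\le\kappa_{\epsilon+p^2\delta_n}$.

For (b), the true shape is compatible at every level of at least $\epsilon'$, so $\epsilon_n\le\epsilon'+1/n$. Put $k_n=\kappa_{\epsilon'+1/n+p^2\delta_n}$, and choose $\Omega'\in\mathcal T(Q_n,\epsilon_n,\delta_n)$. Admissibility gives $\kappa(\widehat\Omega_n,\Omega')\le k_n$. Both $\Omega$ and $\Omega'$ are compatible at level $\epsilon'+1/n$, so Corollary 1 gives $\kappa(\Omega',\Omega)\le k_n^2$. Therefore $\kappa(\widehat\Omega_n,\Omega)\le k_n^3$.

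For (c), change coordinates so that $\Omega=I$. Again $\epsilon_n=\epsilon$. Let $\Omega'$ be compatible, let $k=\kappa(I,\Omega')$, and let $a$ and $b$ be orthonormal eigenvectors for its largest and smallest eigenvalues. Apply compatibility to the cone in (1), with $t=\sqrt{\delta_n}$. This gives
$$(1-\epsilon)\frac{kt}{1+kt}\le\frac t{1+t}+2\delta_n\le t\,(1+2t),$$
and hence
$$k\le\frac{1+2t}{1-\epsilon-t(1+2t)}=\frac1{1-\epsilon}+o(1),$$
uniformly over compatible $\Omega'$. Since $1/(1-\epsilon)<\kappa_\epsilon$ and $\kappa(\widetilde\Omega_n,I)\to1$ in probability, the pilot is admissible with probability tending to one. ■

## REFERENCES

[1] J. A. Fishbone and L. Mili, "Highly robust complex covariance estimators with applications to sensor array processing," *IEEE Open J. Signal Process.*, vol. 4, 2023, doi: 10.1109/OJSP.2023.3261806.

[2] E. Ollila and V. Koivunen, "Influence function and asymptotic efficiency of scatter matrix based array processors: Case MVDR beamformer," *IEEE Trans. Signal Process.*, vol. 57, no. 1, pp. 247–259, 2009.

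[3] D. M. Rocke, "Robustness properties of S-estimators of multivariate location and shape in high dimension," *Ann. Statist.*, vol. 24, no. 3, pp. 1327–1345, 1996.

[4] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-10, no. 6, pp. 853–863, 1974.

[5] Z. Cheng, S. Chen, and D. Song, "Fundamental limits of adaptive beamforming under finite training," 2026, arXiv:2609.06136.

[6] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, no. 1, pp. 73–101, 1964.

[7] R. D. Martin and R. H. Zamar, "Bias robust estimation of scale," *Ann. Statist.*, vol. 21, no. 2, pp. 991–1017, 1993.

[8] R. A. Maronna, W. A. Stahel, and V. J. Yohai, "Bias-robust estimators of multivariate scatter based on projections," *J. Multivariate Anal.*, vol. 42, pp. 141–161, 1992.

[9] J. G. Adrover, "Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution," *Ann. Statist.*, vol. 26, no. 6, pp. 2301–2320, 1998.

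[10] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, vol. 46, no. 5, pp. 1932–1960, 2018.

[11] J. G. Adrover and M. Ruiz, "Bias robustness of depth estimators in multivariate settings," 2025, arXiv:2505.07383.

[12] D. L. Donoho and R. C. Liu, "The 'automatic' robustness of minimum distance functionals," *Ann. Statist.*, vol. 16, no. 2, pp. 552–586, 1988.

[13] X. He and D. G. Simpson, "Lower bounds for contamination bias: Globally minimax versus locally linear estimation," *Ann. Statist.*, vol. 21, no. 1, pp. 314–337, 1993.

[14] E. Ollila, D. E. Tyler, V. Koivunen, and H. V. Poor, "Complex elliptically symmetric distributions: Survey, new results and applications," *IEEE Trans. Signal Process.*, vol. 60, no. 11, pp. 5597–5625, 2012.

[15] D. Paindaveine and G. Van Bever, "Tyler shape depth," *Biometrika*, vol. 106, no. 4, pp. 913–927, 2019.

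[16] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, no. 3, pp. 175–186, 1987.

[17] J. Linhart, "Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper," *Arch. Math.*, vol. 29, pp. 558–560, 1977.

[18] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on His 60th Birthday*. New York, NY, USA: Interscience, 1948, pp. 187–204.

[19] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2013.

[20] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, no. 1, pp. 1–46, 1970.

[21] X. He and G. Wang, "Cross-checking using the minimum volume ellipsoid estimator," *Statist. Sinica*, vol. 6, pp. 367–374, 1996.

[22] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, no. 2, pp. 264–280, 1971.
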